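\documentclass[a4paper,12pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{dfn}{Definition}[section]
\newtheorem{lem}[dfn]{Lemma}
\newtheorem{thm}[dfn]{Theorem}
\newtheorem{cor}[dfn]{Corollary}
\newtheorem{alg}[dfn]{Algorithm}
\theoremstyle{definition}
\newtheorem{asm}[dfn]{Assumption}
\newtheorem{rem}[dfn]{Remark}

\newcommand{\ep}{\varepsilon}
\newcommand{\M}{\mathcal{M}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\RR}{\mathcal{R}}
\allowdisplaybreaks

\title{The Optimal Best-Iterate Rate of the Constant-Step Halpern--Tseng Algorithm in Infinite-Dimensional $L_p$, $1<p<2$, is $\log n/n$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
In Hilbert spaces, Halpern's anchoring step improves the residual of the proximal point method from $O(1/\sqrt n)$ to $O(1/n)$. Shehu extended Tseng's splitting algorithm to 2-uniformly convex and uniformly smooth Banach spaces, proved the best-iterate rate $O(1/\sqrt n)$, and added an anchoring step to obtain strong convergence. We determine how far this step can improve the rate when the step-size is constant. For $1<p<2$ and each large $n$, we construct one maximal monotone operator on any infinite-dimensional $L_p$ space for which the first $n$ residuals are all at least $c\log n/n$, whatever anchoring weights are used. The weights may be non-monotone, adaptive or random. Piecewise constant weights attain the best-iterate rate $O(\log n/n)$ in every space of Shehu's class, so the bound is sharp. For power weights of order $n^{-\beta}$, $0<\beta\le1$, we show that the worst-case best-iterate residual in these $L_p$ spaces has exact order $n^{-\beta}+n^{\beta/2-1}$. In particular, the classical weights $1/(n+1)$ give no acceleration.
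\end{abstract}

\section{Introduction}
Let $E$ be a real Banach space with dual $E^*$ and normalized duality mapping $J$. Given a monotone Lipschitz operator $A:E\to E^*$ and a maximal monotone operator $B:E\to2^{E^*}$, we are interested in solving
\begin{equation}\label{prob}
0\in(A+B)x .
\end{equation}
In Hilbert spaces this can be done by the splitting algorithm of Tseng \cite{Tseng}. Shehu \cite{Shehu} carried the algorithm over to 2-uniformly convex and uniformly smooth spaces, the main examples being $L_p$ with $1<p\le2$. For the iterates $x_k$ and their forward-backward images $y_k$, he proved that
\begin{equation}\label{old}
\min_{1\le k\le n}\|x_k-y_k\|=O(1/\sqrt n).
\end{equation}
He also gave a strongly convergent version, without a rate. There the output $w_n$ of Tseng's step is pulled towards the starting point in the manner of Halpern \cite{Halpern}:
\begin{equation}\label{anchor}
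Jx_{n+1}=\alpha_nJx_1+(1-\alpha_n)Jw_n .
\end{equation}
For $A=0$, this scheme goes back to Kohsaka and Takahashi \cite{KT}.

\medskip\noindent
Without anchoring, the worst-case order in \eqref{old} is sharp already for $A=0$ in Hilbert spaces \cite{GuYang}. With anchoring and $\alpha_n=1/(n+1)$, the residual in that case is at most $2\|x_1-x^*\|/n$ for any solution $x^*$ (Lieder \cite{Lieder}; see also \cite{Kim}), and this order is optimal \cite{ParkRyu}. Anchored methods with rate $O(1/n)$ are also available for Lipschitz operators in Hilbert spaces \cite{BotChenchene,Chen,TranDinh,YoonRyu}. Moreover, Halpern's iteration for a nonexpansive mapping has rate $O(1/n)$ in every normed space \cite{BCL,ChevalLeustean,CC,SabachShtern}. One might therefore expect \eqref{anchor} to improve \eqref{old} to $O(1/n)$.

\medskip\noindent
These results do not apply to \eqref{anchor} outside Hilbert spaces, since the resolvent $(J+\lambda B)^{-1}J$ need not be nonexpansive. The closest works that we know in non-Euclidean geometry are the following. Pischke and Kohlenbach \cite{PK} obtain quantitative convergence results for Halpern-type Bregman iterations. Vansover-Hager et al.\ \cite{VSSK} use a Bregman anchor to stabilize mirror descent, at the cost of logarithmic factors. Dragomir et al.\ \cite{DTAB} rule out acceleration for relatively smooth minimization with general kernels. We know of no earlier lower bound that separates the best-iterate rate of \eqref{anchor} in $L_p$ from its rate in Hilbert spaces.

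\medskip\noindent
In this paper, we show that the rate $O(1/n)$ is out of reach and find the rate that replaces it. The step-size is constant throughout, and worst cases are taken over problems whose starting point and some solution lie in the unit ball.
\begin{itemize}
\item In every infinite-dimensional $L_p$ space with $1<p<2$ and for each large $n$, there is one problem, with $A=0$, on which $\min_{k\le n}\|x_k-y_k\|\ge c\log n/n$ for \emph{all} choices of weights $\alpha_k\in[0,1]$ (Theorem \ref{thm:lower}).
\item An explicit piecewise constant sequence of weights gives $\min_{k\le n}\|x_k-y_k\|=O(\log n/n)$ in every 2-uniformly convex and uniformly smooth space (Theorem \ref{thm:upper}).
\item For power weights of order $n^{-\beta}$, $0<\beta\le1$, the worst case in the above $L_p$ spaces has exact order $n^{-\beta}+n^{\beta/2-1}$ (Theorem \ref{thm:power}). Thus $\alpha_n=1/(n+1)$ leaves \eqref{old} unchanged, and the best power weights give $n^{-2/3}$.
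\end{itemize}

\section{Preliminaries}
Let $E$ be 2-uniformly convex and uniformly smooth. Then $E$ is reflexive and $J:E\to E^*$ is a bijection. For $x,y\in E$ and $f\in E^*$, put
$$
V(x,f):=\|x\|^2-2\langle x,f\rangle+\|f\|^2,\qquad \phi(x,y):=V(x,Jy).
$$
The function $V(x,\cdot)$ is convex, and $(\|x\|-\|y\|)^2\le\phi(x,y)\le(\|x\|+\|y\|)^2$.

\begin{lem}[\cite{Alber,AK,Xu}; see also {\cite[Section 2]{Shehu}}]\label{lem:basic}
There are constants $\mu\ge1$ and $\kappa>0$ such that, for all $x,y,z\in E$ and $f,g\in E^*$,
\begin{itemize}
\item[\rm(i)] $\phi(x,y)=\phi(x,z)+\phi(z,y)+2\langle x-z,Jz-Jy\rangle$;
\item[\rm(ii)] $\|x-y\|^2\le\mu\,\phi(x,y)$;
\item[\rm(iii)] $\|f+g\|^2\le\|f\|^2+2\langle J^{-1}f,g\rangle+2\kappa^2\|g\|^2$;
\item[\rm(iv)] $V(x,f)+2\langle J^{-1}f-x,g\rangle\le V(x,f+g)$.
\end{itemize}
\end{lem}

\noindent Since $\phi(x,y)+\phi(y,x)=2\langle x-y,Jx-Jy\rangle$, part (ii) gives
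\begin{equation}\label{Jinv}
\|x-y\|\le\mu\|Jx-Jy\|.
\end{equation}

\begin{lem}[\cite{Barbu,Rockafellar}]\label{lem:max}
Let $B,B':E\to2^{E^*}$ be maximal monotone.
\begin{itemize}
\item[\rm(i)] For $\lambda>0$, the operator $(J+\lambda B)^{-1}$ is single-valued and defined on all of $E^*$.
\item[\rm(ii)] If the domain of $B$ meets the interior of the domain of $B'$, then $B+B'$ is maximal monotone. In particular, this holds if $B':E\to E^*$ is monotone and Lipschitz continuous.
\item[\rm(iii)] If $B$ has bounded domain, then $B$ is surjective.
\end{itemize}
\end{lem}

\noindent We write $J^B_\lambda:=(J+\lambda B)^{-1}J$. By an $L_p$ space we mean the real space $L_p(\Omega)$ over any measure space, so $\ell_p$ and its finite-dimensional versions are included. We always take $1<p<2$ and $q:=p/(p-1)>2$. These spaces are 2-uniformly convex and uniformly smooth, and
\begin{equation}\label{JLp}
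J^{-1}f=\|f\|_q^{2-q}|f|^{q-2}f,\qquad 0\ne f\in L_q .
\end{equation}

\noindent The letters $c$ and $C$ stand for positive constants that may change from line to line. They never depend on $n$. The symbol $\asymp$ means equality up to such constants. Powers of vectors with nonnegative entries are taken entrywise.

\section{Approximation Method}
We first fix the class of problems and the algorithm.

\begin{asm}\label{asm}
\begin{itemize}
\item[(a)] $E$ is a real 2-uniformly convex and uniformly smooth Banach space, with $\mu,\kappa$ as in Lemma \ref{lem:basic}.
\item[(b)] The numbers $L,\lambda>0$ satisfy $\vartheta:=1-2\mu\kappa^2\lambda^2L^2>0$.
\item[(c)] $A:E\to E^*$ is monotone and $L$-Lipschitz, and $B:E\to2^{E^*}$ is maximal monotone.
\item[(d)] $\|x_1\|\le1$, and \eqref{prob} has a solution $x^*$ with $\|x^*\|\le1$.
\end{itemize}
\end{asm}

\noindent Condition (b) is the step-size condition of \cite{Shehu} for a constant step. For a solvable problem, (d) is only a normalization: replacing $A,B,x_1$ by $tA(\cdot/t),\,tB(\cdot/t),\,tx_1$ multiplies all iterates by $t>0$ and preserves $L$.

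\begin{alg}[\cite{Shehu}]\label{alg}$\left.\right.$\newline
\textbf{Step 0}: Take $x_1\in E$ and put $n:=1$.\newline
\textbf{Step 1}: Put $y_n:=J_\lambda^BJ^{-1}(Jx_n-\lambda Ax_n)$.\newline
\textbf{Step 2}: Choose $\alpha_n\in[0,1]$ and put
$$
w_n:=J^{-1}[Jy_n-\lambda(Ay_n-Ax_n)],\qquad x_{n+1}:=J^{-1}[\alpha_nJx_1+(1-\alpha_n)Jw_n].
$$
\textbf{Step 3}: Increase $n$ by one and return to \textbf{Step 1}.
\end{alg}

\noindent The choice $\alpha_n\equiv0$ gives the algorithm for which \eqref{old} was proved. We have left out the stopping test $x_n=y_n$, which does not affect the smallest residual. For fixed $E,L,\lambda$ and a sequence $\alpha=\{\alpha_k\}$, define
$$
\RR_n(\alpha):=\sup\ \min_{1\le k\le n}\|x_k-y_k\|,
$$
where the supremum is over all $(A,B,x_1)$ that satisfy (c) and (d).

\subsection{Convergence Analysis}
In this subsection, constants depend only on $\mu$, $\kappa$ and $\lambda L$. We compare the iterates with the solution of a regularized problem. This is a standard device in Hilbert spaces; see \cite{Nesterov} for the resulting logarithmic factor and \cite{BotChenchene,Chen} for the link with anchoring. The first lemma is the basic estimate of \cite{Shehu}, written for an arbitrary point of the graph.

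\begin{lem}\label{lem:step}
Let Assumption \ref{asm} hold and let $u^*\in(A+B)u$. Then
\begin{equation}\label{step}
\phi(u,w_k)\le\phi(u,x_k)-\vartheta\,\phi(y_k,x_k)-2\lambda\langle y_k-u,u^*\rangle .
\end{equation}
Moreover, $\|x_k\|\le3$ and $\|w_k\|\le3$ for all $k$.
\end{lem}

\begin{proof}
Put $g:=\lambda(Ay_k-Ax_k)$. By Lemma \ref{lem:basic} (iii) and (i),
\begin{align*}
\phi(u,w_k)&\le\phi(u,y_k)-2\langle y_k-u,g\rangle+2\kappa^2\|g\|^2\\
&=\phi(u,x_k)-\phi(y_k,x_k)-2\langle y_k-u,Jx_k-Jy_k+g\rangle+2\kappa^2\|g\|^2 .
\end{align*}
Here $Jx_k-Jy_k+g\in\lambda(A+B)y_k$ and $\|g\|^2\le\lambda^2L^2\mu\,\phi(y_k,x_k)$. So \eqref{step} follows from the monotonicity of $A+B$.

Taking $(u,u^*)=(x^*,0)$ and using the convexity of $V(x^*,\cdot)$, we get $\phi(x^*,w_k)\le\phi(x^*,x_k)\le\phi(x^*,x_1)\le4$ by induction. This gives the bounds on the norms.
\end{proof}

\begin{lem}\label{lem:window}
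Let Assumption \ref{asm} hold. Suppose that $1\le j\le n$ and that $0<\ep\le\alpha_k\le1/2$ for $j\le k\le n$. Put $\varrho:=1-\ep/2$. Then
$$
\sum_{k=j}^n\varrho^{n-k}\|x_k-y_k\|^2\le C\varrho^{n-j+1}+C\sum_{k=j}^n\varrho^{n-k}\Big[\alpha_k^2+\frac{(\alpha_k-\ep)^2}{\ep}\Big].
$$
\end{lem}

\begin{proof}
By Lemma \ref{lem:max}, there is $u\in E$ such that $g:=Jx_1-Ju$ satisfies $\ep g\in\lambda(A+B)u$. Then $\langle u-x^*,g\rangle\ge0$, and Lemma \ref{lem:basic} (i) gives $\phi(x^*,u)\le\phi(x^*,x_1)\le4$. Hence $\|u\|\le3$ and $\|g\|\le4$.

Put $e_k:=\phi(u,x_k)\le36$ and $r_k:=\|x_k-y_k\|$, and let $j\le k\le n$. Lemma \ref{lem:basic} (iv) and the convexity of $V(u,\cdot)$ give
$$
e_{k+1}\le(1-\alpha_k)\phi(u,w_k)+2\alpha_k\langle x_{k+1}-u,g\rangle .
$$
Inserting \eqref{step} with $\lambda u^*=\ep g$, we obtain
\begin{align*}
e_{k+1}\le{}&(1-\alpha_k)e_k-\frac{\vartheta}{2\mu}r_k^2+2(\alpha_k-\ep+\alpha_k\ep)\langle x_{k+1}-u,g\rangle\\
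&+2(1-\alpha_k)\ep\langle x_{k+1}-y_k,g\rangle .
\end{align*}
Since $\|x_{k+1}-u\|\le\min\{6,\sqrt{\mu e_{k+1}}\}$, the third term on the right is at most
$$
8(\alpha_k-\ep)\sqrt{\mu e_{k+1}}+48\alpha_k^2\le\frac{\alpha_k}2e_{k+1}+32\mu\frac{(\alpha_k-\ep)^2}{\ep}+48\alpha_k^2 .
$$
By \eqref{Jinv}, $\|x_{k+1}-y_k\|\le\mu(4\alpha_k+\lambda Lr_k)$. So the fourth term is at most $C\alpha_k^2+\frac{\vartheta}{4\mu}r_k^2$. We collect terms and divide by $1-\alpha_k/2\in[3/4,1]$. As $(1-\alpha_k)/(1-\alpha_k/2)\le\varrho$, this yields
$$
e_{k+1}+\frac{\vartheta}{4\mu}r_k^2\le\varrho e_k+C\Big[\alpha_k^2+\frac{(\alpha_k-\ep)^2}{\ep}\Big].
$$
Now multiply by $\varrho^{n-k}$ and sum over $k$.
\end{proof}

\begin{thm}\label{thm:upper}
Let Assumption \ref{asm} hold and let
\begin{equation}\label{stair}
\alpha_k:=\min\{1/2,\ (i+1)2^{1-i}\}\qquad\text{for }2^i\le k<2^{i+1},\ i\ge0 .
\end{equation}
Then $\min_{1\le k\le n}\|x_k-y_k\|\le C\log n/n$ for all $n\ge64$.
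\end{thm}

\begin{proof}
Let $i$ be the largest integer with $2^{i+1}\le n$. Then $i\ge5$, and $\alpha_k=\ep:=(i+1)2^{1-i}$ on the block $2^i\le k<2^{i+1}$. Apply Lemma \ref{lem:window} to this block. We have $\varrho^{2^i}\le e^{-i-1}\le\ep\le1/2$, so the geometric factors sum to a number in $[1/\ep,2/\ep]$. Hence the smallest squared residual in the block is at most $C\ep^2$. Finally, $\ep\le C\log n/n$.
\end{proof}

\noindent The weights \eqref{stair} tend to zero and have infinite sum. They therefore also meet the hypotheses of the strong convergence theorem in \cite{Shehu}.

\subsection{Construction of Monotone Operators}
For the rest of this section, $E$ is an $L_p$ space and $A=0$. Algorithm \ref{alg} then reads
\begin{equation}\label{ppa}
y_k=J^B_\lambda x_k,\qquad Jx_{k+1}=\alpha_kJx_1+(1-\alpha_k)Jy_k .
\end{equation}
Unless stated otherwise, constants depend only on $p$. As is usual in worst-case analysis (see, e.g., \cite{RTBG}), we prescribe a monotone set and extend it. The next lemma does this and disposes of the norm factor in \eqref{JLp}.

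Let $I$ be a finite set with masses $\pi_i>0$, $i\in I$. For $v,v'\in\mathbb R^I$ and $\xi\in[0,\infty)^I$, put
$$
\langle v,v'\rangle_\pi:=\sum_i\pi_iv_iv_i',\qquad\M(\xi):=\sum_i\pi_i\xi_i^q .
$$

\begin{lem}\label{lem:real}
Let $\dim E>|I|$, $\lambda>0$ and $C_0>0$. Let $\mathcal F$ be a nonempty family of pairs $(\xi^-,\xi)$ of points of the convex set $\mathcal K:=\{\xi\ge0:\M(\xi)\le C_0\}$. Suppose that any two members of $\mathcal F$ can be labelled $(\xi^-,\xi)$ and $(\xi'^-,\xi')$ so that, with $v:=\xi^--\xi$ and $v':=\xi'^--\xi'$,
\begin{equation}\label{crit}
|\M(\xi)-\M(\xi')|\,\big|\langle v-v',\xi^{q-1}\rangle_\pi\big|\le C_0\,\langle v-v',\xi^{q-1}-\xi'^{q-1}\rangle_\pi .
\end{equation}
Then there are a mapping $X$ from $\mathcal K$ into the unit ball of $E$, and a maximal monotone operator $B$ with a zero in that ball, such that
\begin{itemize}
\item[\rm(i)] $J\circ X$ is affine;
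\item[\rm(ii)] $J_\lambda^BX(\xi^-)=X(\xi)$ for all $(\xi^-,\xi)\in\mathcal F$;
\item[\rm(iii)] $12\,C_0^{1/p}\|X(\xi)-X(\xi')\|\ge\pi_i^{1/p}|\xi_i^{q-1}-\xi_i'^{q-1}|$ for all $\xi,\xi'\in\mathcal K$ and $i\in I$.
\end{itemize}
\end{lem}

\begin{proof}
Choose nonnegative unit vectors $e_\circ$ and $e_i$, $i\in I$, in $E$ with disjoint supports. Put $t:=\frac12(2C_0)^{-1/q}$ and define $X$ by
$$
JX(\xi):=t\Big(C_0^{1/q}e_\circ^{p-1}+\sum_i\pi_i^{1/q}\xi_ie_i^{p-1}\Big).
$$
Then (i) holds and $\|X(\xi)\|\le1/2$. By \eqref{JLp},
$$
X(\xi)=t\rho(\xi)\Big(C_0^{1/p}e_\circ+\sum_i\pi_i^{1/p}\xi_i^{q-1}e_i\Big),\qquad\rho(\xi):=(C_0+\M(\xi))^{-(q-2)/q}.
$$
The coefficient of $e_\circ$ is at least $1/4$, and that of $e_i$ is at most $1/2$. The second coefficient divided by the first is $C_0^{-1/p}\pi_i^{1/p}\xi_i^{q-1}$. Hence this quotient changes by at most $12\|X(\xi)-X(\xi')\|$ between $\xi$ and $\xi'$, which is (iii).

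Let $G$ be the set of all pairs $\big(X(\xi),\lambda^{-1}(JX(\xi^-)-JX(\xi))\big)$ with $(\xi^-,\xi)\in\mathcal F$. The monotonicity product of two such pairs equals
$$
\frac{t^2\rho(\xi')}{\lambda}\Big[\langle v-v',\xi^{q-1}-\xi'^{q-1}\rangle_\pi+\Big(\frac{\rho(\xi)}{\rho(\xi')}-1\Big)\langle v-v',\xi^{q-1}\rangle_\pi\Big].
$$
Since $|s^{(q-2)/q}-1|\le|s-1|$ for $s>0$, we have $|\rho(\xi)/\rho(\xi')-1|\le|\M(\xi)-\M(\xi')|/C_0$. So $G$ is monotone by \eqref{crit}.

Let $B$ be the sum of a maximal monotone extension of $G$ and the normal cone operator of the closed unit ball. By Lemma \ref{lem:max}, $B$ is maximal monotone and has a zero in that ball. Its graph contains $G$, which gives (ii).
\end{proof}

\noindent Our examples contain a moving front, which raises a row of coordinates from $0$ to $1$ one after another. We now show that, because $q>2$, this motion contributes a strictly positive amount to the monotonicity product.

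Let $S=0$ on $(-\infty,0]$, $S=1$ on $[1,\infty)$, and
$$
S(t):=\frac{e^{-1/t}}{e^{-1/t}+e^{-1/(1-t)}},\qquad0<t<1 .
$$
All positive powers of $S$ are smooth, and $S'>0$ on $(0,1)$. Given $h\in(0,1/4]$ and $N\in\mathbb N$, put $R:=Nh$ and
$$
\Xi(\tau):=\big(S(\tau-lh)\big)_{l=0}^N,\qquad U_\sigma(\tau):=\Xi(\tau-\sigma)-\Xi(\tau).
$$
On $\mathbb R^{N+1}$ we use $\langle v,v'\rangle_h:=h\sum_lv_lv_l'$ and $\|v\|_1:=h\sum_l|v_l|$. For real $\tau,\tau'$ and $w:=\min\{1,|\tau-\tau'|\}$, we have
\begin{equation}\label{Xi}
\begin{gathered}
\|\Xi(\tau)\|_1\le2R,\qquad\|\Xi(\tau)-\Xi(\tau')\|_1\le C|\tau-\tau'|,\\
\|\Xi(\tau)^{q-1}-\Xi(\tau')^{q-1}\|_\infty\le Cw .
\end{gathered}
\end{equation}

\begin{lem}\label{lem:front}
There are $h\in(0,1/4]$ and $\gamma>0$, depending only on $p$, such that for all $N$, all $\tau,\tau'\in[2,R]$ and all $\sigma\in(0,h]$,
$$
\big\langle U_\sigma(\tau)-U_\sigma(\tau'),\ \Xi(\tau)^{q-1}-\Xi(\tau')^{q-1}\big\rangle_h\ge\gamma\sigma w^2
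$$
and $\|U_\sigma(\tau)-U_\sigma(\tau')\|_1\le C\sigma w$.
\end{lem}

\begin{proof}
Put $Y:=S^{q-1}$ and consider the smooth even function
\begin{align*}
H(u)&:=-\int\big(S'(t+u)-S'(t)\big)\big(Y(t+u)-Y(t)\big)\,dt\\
&\phantom{:}=\int S'(t)\big[Y(t+u)+Y(t-u)-2Y(t)\big]\,dt .
\end{align*}
Differentiating and shifting the variable, we find
$$
H'(u)=(q-1)\int S'(t)S'(t+u)\big[S^{q-2}(t+u)-S^{q-2}(t)\big]\,dt .
$$
Thus $H(0)=H'(0)=0$ and $H'\ge0$ on $[0,\infty)$. Also $H''(0)=(q-1)\int(S')^2(S^{q-2})'>0$. Hence $H(u)\ge2\gamma\min\{1,u^2\}$ for some $\gamma>0$.

The functions $S_\sigma(t):=(S(t)-S(t-\sigma))/\sigma$ are supported in $[0,2]$ and uniformly bounded in $C^2$. This gives the second assertion. They also satisfy $\|S_\sigma-S'\|_{C^1}\le C\sigma$. The left side of the first assertion equals $\sigma h\sum_lF(lh)$, where
$$
F(t):=-\big(S_\sigma(\tau-t)-S_\sigma(\tau'-t)\big)\big(Y(\tau-t)-Y(\tau'-t)\big).
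$$
The function $F$ is supported in $[\tau-2,\tau]\cup[\tau'-2,\tau']\subset[0,R]$, and $|F'|\le Cw^2$. Therefore
$$
\Big|h\sum_lF(lh)-\int F\Big|\le Chw^2,\qquad\Big|\int F-H(\tau-\tau')\Big|\le C\sigma w^2,
$$
with $C$ independent of $h$ and $\sigma$. It remains to take $h$ small.
\end{proof}

\noindent From now on, $h$ and $\gamma$ are fixed as in Lemma \ref{lem:front}.

\subsection{Lower Bound for Arbitrary Weights}
We build a set in $E$ that is parametrized by a vector $z\in\mathbb R^d$, where $d$ will be of order $\log n$. The resolvent acts on $z$ by a slow affine map, and the anchoring step multiplies $z$ by $1-\alpha_k$. The first $n$ iterates therefore stay in the set for all weights. At each point of the set, either one of the first few coordinates of $z$ moves, or a front attached to $z$ moves. In both cases the residual is at least of order $d/n$.

Fix an integer $m\ge2$, depending only on $p$, with
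\begin{equation}\label{m}
1/m\le q/2-1 .
\end{equation}
Let $d\ge m+2$ be an integer and let $P\ge1$. Both will be chosen later, subject to
\begin{equation}\label{small}
40\,\ep P\le h,\qquad\text{where }\ \ep:=\frac d{36n}.
\end{equation}
In particular, $\ep\le1/160$. For every $z\in\mathbb R^d$ we use the convention $z_0:=1$. Define an affine bijection $T$ of $\mathbb R^d$ recursively by $(Tz)_i:=(1-\ep)z_i+\ep(Tz)_{i-1}$. Writing $z^-:=T^{-1}z$, we have
\begin{equation}\label{zminus}
z_i^-=\frac{z_i-\ep z_{i-1}}{1-\ep},\qquad z_i-z_i^-=\frac\ep{1-\ep}(z_{i-1}-z_i).
\end{equation}
Let $Z_k$ be the convex hull of $0,T0,\dots,T^k0$. Then
\begin{equation}\label{inv}
TZ_{k-1}\subset Z_k,\qquad sZ_k\subset Z_k\quad(0\le s\le1).
\end{equation}

\begin{lem}\label{lem:Z}
Every $z\in Z_n\setminus\{0\}$ satisfies
$$
1\ge z_1\ge\dots\ge z_d>0,\qquad z_{m-1}^{m/(m-1)}\le(m+1)z_m,\qquad18z_d\le z_{d-1}.
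$$
\end{lem}

\begin{proof}
By convexity, it suffices to treat $z=T^t0$ with $1\le t\le n$. Consider independent trials with success probability $\ep$, and let $G_t$ be the number of successes before the $t$-th failure. Conditioning on the first trial shows that $z_i=\Pr(G_t\ge i)$. This gives the first assertion. We also have
$$
\frac{\Pr(G_t=l+1)}{\Pr(G_t=l)}=\ep\,\frac{t+l}{l+1}.
$$
For $l\ge d-1$ this ratio is at most $\ep+\ep n/d\le1/18$, which gives the third assertion. For $l=m-1$ it is at least $\ep t/m$, so that
$$
z_{m-1}\le\Big(1+\frac m{\ep t}\Big)z_m .
$$
On the other hand, a union bound gives $z_{m-1}\le\binom{t+m-2}{m-1}\ep^{m-1}\le(\ep t)^{m-1}$. Hence $z_{m-1}^{1/(m-1)}\le\min\{1,\ep t\}$. Multiplying this by the last display gives the second assertion.
\end{proof}

\noindent For $z\in Z_n\setminus\{0\}$, put
$$
a:=z_m,\qquad b:=z_{m+1},\qquad f:=\sum_{i=m+1}^d18^{\,i-m-1}z_i .
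$$
We define the height and the position of the front by
$$
\chi(z):=\Theta(a,b):=\frac{(4b-a)_+^2}{a},\qquad\tau(z):=2+P\log\frac fb,
$$
with $\chi(0):=0$ and $\tau(0):=2$. Then $0\le\chi\le9a$ and $2\le\tau\le2+3dP$. Take $N:=\lceil(2+3dP)/h\rceil$, so that $\tau\le R\le6dP$, and put
$$
\Phi(z):=\chi(z)\,\Xi(\tau(z)).
$$
This mapping is homogeneous:
\begin{equation}\label{hom}
\Phi(sz)=s\Phi(z),\qquad0\le s\le1 .
\end{equation}

\begin{lem}\label{lem:key}
There is a number $K=e^{Cd}$, independent of $P$ and $n$, with the following property. Let $z,z'\in TZ_{n-1}$ satisfy $\chi(z)\ge\chi(z')$. Put
$$
D:=\|z-z'\|_\infty,\qquad g:=\Phi(z^-)-\Phi(z),\qquad g':=\Phi(z'^-)-\Phi(z').
$$
Then, for some $W\ge0$,
\begin{align}
\langle g-g',\Phi(z)^{q-1}-\Phi(z')^{q-1}\rangle_h&\ge\ep P\big(\tfrac\gamma2W^2-KD^2\big),\label{k1}\\
|\langle g-g',\Phi(z)^{q-1}\rangle_h|&\le\ep PK(W+D),\label{k2}\\
\|\Phi(z)^q-\Phi(z')^q\|_1&\le PKD.\label{k3}
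\end{align}
\end{lem}

\begin{proof}
Within the proof, $K$ denotes varying numbers of the form $e^{Cd}$. Primes and superscripts ``$-$'' indicate the point at which a quantity is evaluated.

\medskip\noindent\emph{Estimates at one point.} Put $\sigma:=\tau-\tau^-$ and $\zeta:=\chi-\chi^-$. Then
\begin{equation}\label{g}
g=\chi\,U_\sigma(\tau)-\zeta\,\Xi(\tau^-).
\end{equation}
On the cone $\{0\le b\le a,\ a>0\}$, the gradient of $\Theta$ is a bounded Lipschitz function of $b/a$. So \eqref{zminus} and Lemma \ref{lem:Z} give
\begin{equation}\label{zeta}
|\zeta|\le C\ep z_{m-1},\qquad z_{m-1}\le Ca^{1-1/m}.
\end{equation}
Suppose that $a\le8b$, which is the case if $\chi>0$. Put
$$
f^\sharp:=\sum_{i=m+1}^d18^{\,i-m-1}z_{i-1}=a+18\big(f-18^{\,d-m-1}z_d\big).
$$
By Lemma \ref{lem:Z}, the last term in the sum defining $f$ does not exceed the one before it, so it is at most $f/2$. Hence $9\le f^\sharp/f\le26$, while $1\le a/b\le8$. By \eqref{zminus},
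\begin{equation}\label{sigma}
\sigma=P\Big[\log\Big(1-\ep\frac ab\Big)-\log\Big(1-\ep\frac{f^\sharp}f\Big)\Big]\in[\ep P,\,40\ep P]\subset(0,h].
\end{equation}
If $a>8b$, the first term in \eqref{g} vanishes. In either case, \eqref{Xi} gives
\begin{equation}\label{gnorm}
\|g\|_1\le K\ep Pz_{m-1}.
\end{equation}
The same estimates hold at $z'$.

If $\chi=0$, then $\Phi(z)=\Phi(z')=0$ and we take $W=0$. So let $\chi>0$, that is, $b>a/4$.

\medskip\noindent\emph{Case 1: $D\ge a/16$.} Take $W=0$. The entries of $\Phi(z)$ and $\Phi(z')$ are at most $9a$. We use \eqref{zeta}, \eqref{gnorm} and $z'_{m-1}\le z_{m-1}+D$. They show that the left sides of \eqref{k1} and \eqref{k2} are bounded in absolute value by
$$
K\ep P(a^{1-1/m}+D)a^{q-1}\le K\ep PD^2,
$$
because $a\le\min\{1,16D\}$ and $q-1/m\ge2$. As $D\le1$, both inequalities follow. The left side of \eqref{k3} is at most $CRa^q\le PKD$.

\medskip\noindent\emph{Case 2: $D<a/16$.} Now $b'\ge3a/16$ and $a'\le8b'$, so \eqref{sigma} holds at both points. The denominators $b,b',f,f'$ are at least $3a/16$, and the linear forms $f,f^\sharp$ are $K$-Lipschitz. Hence
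\begin{equation}\label{lip}
\begin{gathered}
|\chi-\chi'|\le CD,\qquad|\sigma-\sigma'|\le K\ep PD/a,\\
|\tau-\tau'|+|\tau^--\tau'^-|\le KPD/a .
\end{gathered}
\end{equation}
To compare $\zeta$ and $\zeta'$, put $\mathbf u:=(a,b)$ and $\mathbf k:=(a-a^-,b-b^-)$. Then
$$
\zeta=\int_0^1\nabla\Theta(\mathbf u-s\mathbf k)\cdot\mathbf k\,ds,\qquad|\mathbf k|\le C\ep a^{1-1/m},\qquad|\mathbf k-\mathbf k'|\le C\ep D .
$$
We have $b^-\ge(1-8\ep)b$ and $b'^-\ge(1-8\ep)b'$. So the points $\mathbf u-s\mathbf k$ and $\mathbf u'-s\mathbf k'$ lie in the convex set $\{(u_1,u_2):a/8\le u_2\le u_1\}$. On this set $\nabla\Theta$ is bounded and $(C/a)$-Lipschitz. Therefore
\begin{equation}\label{lipzeta}
|\zeta-\zeta'|\le C\ep Da^{-1/m}.
\end{equation}
By \eqref{g}, $g-g'=g_1+g_2$, where $g_1:=\chi(U_\sigma(\tau)-U_\sigma(\tau'))$ and
\begin{align*}
g_2:={}&\chi\big(U_\sigma(\tau')-U_{\sigma'}(\tau')\big)+(\chi-\chi')U_{\sigma'}(\tau')\\
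&-\zeta\big(\Xi(\tau^-)-\Xi(\tau'^-)\big)-(\zeta-\zeta')\Xi(\tau'^-).
\end{align*}
Similarly, $\Phi(z)^{q-1}-\Phi(z')^{q-1}=Y_1+Y_2$, where
$$
Y_1:=\chi^{q-1}\big(\Xi(\tau)^{q-1}-\Xi(\tau')^{q-1}\big),\qquad Y_2:=(\chi^{q-1}-\chi'^{q-1})\Xi(\tau')^{q-1}.
$$
Let $w:=\min\{1,|\tau-\tau'|\}$ and $W:=\chi^{q/2}w$. From Lemma \ref{lem:front}, \eqref{Xi}, \eqref{zeta}, \eqref{sigma}, \eqref{lip} and \eqref{lipzeta}, we obtain $\langle g_1,Y_1\rangle_h\ge\gamma\ep PW^2$ and
\begin{align*}
\|g_1\|_1&\le C\ep P\chi w,&\|g_2\|_1&\le K\ep PDa^{-1/m},\\
\|Y_1\|_\infty&\le C\chi^{q-1}w,&\|Y_2\|_\infty&\le C\chi^{q-2}D .
\end{align*}
By \eqref{m} and $\chi\le9a\le9$, we have $\chi^{q/2-1}a^{-1/m}\le C$. Hence
$$
\langle g_1+g_2,Y_1+Y_2\rangle_h\ge\ep P\big(\gamma W^2-KDW-KD^2\big),
$$
and Young's inequality gives \eqref{k1}. The left side of \eqref{k2} is at most $(\|g_1\|_1+\|g_2\|_1)\chi^{q-1}\le\ep PK(W+D)$. Finally, the left side of \eqref{k3} is at most
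$$
C\|\Phi(z)-\Phi(z')\|_1\le C\big(R|\chi-\chi'|+\chi|\tau-\tau'|\big)\le PKD.\qedhere
$$
\end{proof}

\noindent We can now prove the main result. Note that the operator is chosen before the weights.

\begin{thm}\label{thm:lower}
Let $1<p<2$. There are $c>0$ and $n_0$, depending only on $p$, with the following property. Let $E$ be an $L_p$ space, let $\lambda>0$, and suppose that $n_*:=\min\{n,\dim E\}\ge n_0$. Then there are a maximal monotone operator $B:E\to2^{E^*}$ with a zero in the unit ball, and a point $x_1$ in that ball, such that Algorithm \ref{alg} with $A=0$ satisfies
$$
\min_{1\le k\le n}\|x_k-y_k\|\ge c\,\frac{\log n_*}{n}
$$
for every sequence $\{\alpha_k\}\subset[0,1]$.
\end{thm}

\begin{proof}
\emph{Parameters.} With $K$ from Lemma \ref{lem:key}, put
$$
\bar c:=(q-1)2^{q-2},\qquad\nu:=\frac1{4\bar c^{\,2}},\qquad\theta:=\frac{\nu^d}{4K^2},\qquad P:=\theta^{1-q}.
$$
Then $4^d\le P\le e^{Cd}$. So there is $C_1$ such that $40dP/(36h)$ and $d+N+2$ are both at most $e^{C_1d}$ for all $d$. Choose $d:=\lfloor C_1^{-1}\log n_*\rfloor$. Then \eqref{small} holds and $\dim E\ge d+N+2$. By taking $n_0$ large, we may assume that $d$ and $P$ exceed any given constant.

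For $z\in Z_n$, define
$$
\xi(z):=\big(1+z_1,\dots,1+z_d,\ \Phi(z)\big)\in[0,\infty)^{d+N+1}.
$$
Give the first $d$ coordinates the masses $\nu,\nu^2,\dots,\nu^d$, and each remaining coordinate the mass $\theta h/P$. Then $\M(\xi(z))\le C+C\theta d\le C$. Let $\mathcal F$ consist of the pairs $(\xi(z^-),\xi(z))$ with $z\in TZ_{n-1}$.

\medskip\noindent\emph{Monotonicity.} We check \eqref{crit} for $z,z'\in TZ_{n-1}$ with $\chi(z)\ge\chi(z')$. Put $\Delta_i:=z_i-z_i'$, so that $\Delta_0=0$, and
$$
\DD^2:=\sum_{i=1}^d\nu^i\Delta_i^2\ge\nu^dD^2 .
$$
We have $(1+z_i)^{q-1}-(1+z_i')^{q-1}=c_i\Delta_i$ with $1\le c_i\le\bar c$. By \eqref{zminus}, the first $d$ coordinates contribute
$$
\frac\ep{1-\ep}\sum_{i=1}^d\nu^ic_i\Delta_i(\Delta_i-\Delta_{i-1})\ge\frac\ep{1-\ep}(1-\bar c\sqrt\nu)\DD^2\ge\frac\ep2\DD^2
$$
to $\langle v-v',\xi^{q-1}-\xi'^{q-1}\rangle_\pi$. By the Cauchy--Schwarz inequality, they contribute at most $C\ep\DD$ to $|\langle v-v',\xi^{q-1}\rangle_\pi|$ and at most $C\DD$ to $|\M(\xi)-\M(\xi')|$.

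The other coordinates are covered by \eqref{k1}--\eqref{k3}, multiplied by $\theta/P$. The choice of $\theta$ gives $\theta KD^2\le\DD^2/4$, $\theta KD\le\DD$ and $\theta K\le\sqrt\theta$. Altogether,
\begin{align*}
\langle v-v',\xi^{q-1}-\xi'^{q-1}\rangle_\pi&\ge\ep\big(\tfrac14\DD^2+\tfrac\gamma2\theta W^2\big),\\
|\langle v-v',\xi^{q-1}\rangle_\pi|&\le C\ep\big(\DD+\sqrt\theta\,W\big),\\
|\M(\xi)-\M(\xi')|&\le C\DD .
\end{align*}
Thus Lemma \ref{lem:real} applies with a constant $C_0$ that depends only on $p$. Let $X$ and $B$ be as in that lemma, and put $x_1:=X(\xi(0))$.

\medskip\noindent\emph{The iterates.} By \eqref{hom},
$$
\alpha\,\xi(0)+(1-\alpha)\xi(z)=\xi((1-\alpha)z),\qquad0\le\alpha\le1 .
$$
Let the weights be arbitrary. We use this identity, \eqref{ppa}, \eqref{inv} and Lemma \ref{lem:real} (i), (ii). By induction, for each $k\le n$ there is $z\in TZ_{k-1}$ with
$$
x_k=X(\xi(z^-)),\qquad y_k=X(\xi(z)).
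$$
We bound $\|x_k-y_k\|$ from below by Lemma \ref{lem:real} (iii), together with the inequality $s^{q-1}-t^{q-1}\ge s^{q-2}(s-t)$ for $s\ge t\ge0$.

\medskip\noindent\emph{Case 1: $z_{m+1}\le1/2$.} Since $z_0=1$, some $i\le m+1$ satisfies $z_{i-1}-z_i\ge1/(2m+2)$. By \eqref{zminus}, $z_i-z_i^-\ge c\ep$. This coordinate has mass at least $\nu^{m+1}$, so $\|x_k-y_k\|\ge c\ep$.

\medskip\noindent\emph{Case 2: $z_{m+1}>1/2$.} Then $\chi(z)\ge1$. Choose $l$ with $\tau(z)-lh\in[1/2,3/4]$, so that $\Phi_l(z)\ge1/2$. The derivative $S'$ is bounded away from zero on $[1/4,3/4]$, and $P$ is large. Hence \eqref{g}--\eqref{sigma} give
$$
\Phi_l(z)-\Phi_l(z^-)\ge c\sigma-C\ep\ge\tfrac c2\,\ep P .
$$
Therefore $\|x_k-y_k\|\ge c(\theta/P)^{1/p}\ep P=c\,\ep\,\theta^{1/p}P^{1/q}=c\,\ep$.

\medskip\noindent Since $\ep=d/(36n)\ge c\log n_*/n$, the proof is complete.
\end{proof}

\noindent Theorems \ref{thm:upper} and \ref{thm:lower} together give the optimal rate.

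\begin{cor}
Let $E$ be an infinite-dimensional $L_p$ space with $1<p<2$, and let $L,\lambda$ satisfy Assumption \ref{asm} (b). Then, for all large $n$,
$$
\inf_{\{\alpha_k\}\subset[0,1]}\RR_n(\alpha)\asymp\frac{\log n}n ,
$$
and the single sequence \eqref{stair} attains this order.
\end{cor}

\begin{rem}
Since $B$ does not depend on the weights, Theorem \ref{thm:lower} also covers weights that are chosen at random, from the past iterates, or with full knowledge of $B$ and $n$. By \eqref{Jinv} and Lemma \ref{lem:basic} (ii), the same lower bound holds for the residuals $\|Jx_k-Jy_k\|$ and $\phi(y_k,x_k)^{1/2}$. The theorem is false for $p=2$ by \cite{Lieder}. In that case the function $H$ in the proof of Lemma \ref{lem:front} vanishes identically.
\end{rem}

\section{Application}
We now apply Lemmas \ref{lem:window}, \ref{lem:real} and \ref{lem:front} to the power weights
\begin{equation}\label{power}
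\alpha_k=a_0(k+k_0)^{-\beta},\qquad a_0>0,\quad k_0\ge0,\quad0<\beta\le1,\quad\alpha_1<1 .
\end{equation}
In this section, constants may also depend on $a_0$, $k_0$ and $\beta$.

\begin{thm}\label{thm:power}
Let Assumption \ref{asm} (a), (b) hold and let $\alpha$ be given by \eqref{power}. Then, for all large $n$,
$$
\RR_n(\alpha)\le C\big(n^{-\beta}+n^{\beta/2-1}\big).
$$
If $E$ is an infinite-dimensional $L_p$ space with $1<p<2$, then also
$$
\RR_n(\alpha)\ge c\big(n^{-\beta}+n^{\beta/2-1}\big),
$$
and the lower bound holds already for problems with $A=0$.
\end{thm}

\begin{proof}
Note that $\alpha_k$ decreases, while $k\alpha_k$ does not decrease.

\medskip\noindent\emph{Upper bound.} Apply Lemma \ref{lem:window} with $j=\lceil n/2\rceil$ and $\ep=\alpha_n$. For $j\le k\le n$ we have $\alpha_k\le C\ep$ and $\alpha_k-\ep\le C\ep(n-k)/n$. Also, $\varrho^{n-j+1}\le e^{-\ep n/4}\le C(\ep n)^{-2}$ and $\sum_{l\ge0}l^2\varrho^l\le C\ep^{-3}$. So the right side in the lemma is at most $C(\ep+(\ep n)^{-2})$. Since $\ep n\ge\alpha_1$, we have $\sum_{k=j}^n\varrho^{n-k}\ge c/\ep$. Hence
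$$
\min_{j\le k\le n}\|x_k-y_k\|^2\le C\Big(\alpha_n^2+\frac1{\alpha_nn^2}\Big).
$$

\medskip\noindent\emph{Lower bound.} Here the weights are known in advance, so we prescribe a single trajectory. Let $n\ge2$ and $\delta:=n^{\beta/2-1}$, and put $\alpha_0:=\alpha_1$. Fix $s\in(0,1/2]$ with $2^s<2-\alpha_1$. Define $\eta_0:=0$ and
$$
\eta_k:=(\alpha_n/\alpha_k)^s\in(0,1],\qquad\omega_k:=\eta_k-(1-\alpha_{k-1})\eta_{k-1}\qquad(1\le k\le n).
$$
We claim that
\begin{equation}\label{clock}
\eta_k-\eta_{k-1}\ge c\,\eta_k/k,\qquad\omega_{k-1}-\omega_k\ge c\,\alpha_k\eta_k/k\qquad(2\le k\le n).
\end{equation}
The first inequality follows from the mean value theorem. For $k\ge2$ we have $\omega_k=(\eta_k-\eta_{k-1})+\alpha_n^s\alpha_{k-1}^{1-s}$, and the first summand is nonincreasing by concavity. The mean value theorem, applied to the other summand, gives the second inequality for $k\ge3$. For $k=2$, use $\omega_1-\omega_2\ge(2-\alpha_1-2^s)\eta_1$. This proves \eqref{clock}. In particular, $\omega_k\ge\omega_n\ge\alpha_n$.

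As $\beta s\le1-\beta/2$, we have $\eta_k\ge c(k/n)^{1-\beta/2}$, and so $\eta_k/k\ge c\,\delta\sqrt{\alpha_k}$. Moreover, $\delta\sqrt{\alpha_k}\ge c/n\ge c\,\delta^2$. Let $1\le j<k\le n$ and $u:=k-j$. Summing \eqref{clock}, we obtain
\begin{equation}\label{Q}
\eta_k-\eta_j\ge c\,\delta^2u,\qquad Q:=(\omega_j-\omega_k)(\eta_k-\eta_j)\ge c\,\delta^2(\alpha_ku)^2 .
\end{equation}

Take $N:=n+\lceil2/h\rceil$ and write $\Xi_k:=\Xi(2+kh)$. For a small constant $\theta\in(0,1/2]$, put
$$
\xi_k:=\big(1+\eta_k,\ 1+(-1)^k\theta\delta,\ 1-(-1)^k\theta\delta,\ \Xi_k\big),\qquad0\le k\le n .
$$
Give the first three coordinates mass $1$ and the others mass $\theta\delta^2h$. Since $\delta^2n\le1$, we have $\M(\xi_k)\le C$. For $1\le k\le n$, put
$$
\xi_k^-:=\alpha_{k-1}\xi_0+(1-\alpha_{k-1})\xi_{k-1},\qquad v_k:=\xi_k^--\xi_k .
$$
We check \eqref{crit} for the pairs $(\xi_k^-,\xi_k)$ and $(\xi_j^-,\xi_j)$. Write
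$$
\Gamma:=\langle v_k-v_j,\xi_k^{q-1}-\xi_j^{q-1}\rangle_\pi,\qquad\Lambda:=|\langle v_k-v_j,\xi_k^{q-1}\rangle_\pi| .
$$
The first coordinate of $v_k$ is $-\omega_k$. It contributes at least $Q$ to $\Gamma$ and at most $C(\omega_j-\omega_k)$ to $\Lambda$.

The next two coordinates of $v_k$ have the form $(t_k,-t_k)$, where
$$
2(1-\alpha_1)\theta\delta\le|t_k|\le2\theta\delta .
$$
They contribute $O(\theta^2\delta^2)$ to both $\Gamma$ and $\Lambda$, and nothing to $\M(\xi_k)-\M(\xi_j)$.

In the remaining coordinates, $v_k-v_j$ equals
$$
\big[U_h(2+kh)-U_h(2+jh)\big]-\alpha_{k-1}(\Xi_{k-1}-\Xi_{j-1})+(\alpha_{j-1}-\alpha_{k-1})(\Xi_{j-1}-\Xi_0).
$$
Since $(j-1)(\alpha_{j-1}-\alpha_{k-1})\le\alpha_{k-1}u$, the last two terms have $\|\cdot\|_1$-norm at most $C\alpha_ku$ by \eqref{Xi}. Lemma \ref{lem:front} applies to the first term, with $\sigma=h$ and $w\ge h$.

Adding up the contributions and using \eqref{Q}, we find
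\begin{gather*}
\Gamma\ge Q+\theta\delta^2\big(\gamma h^3-C\alpha_ku-C\theta\big),\\
\Lambda\le C(\omega_j-\omega_k)+C\delta^2(1+\alpha_ku),\\
|\M(\xi_k)-\M(\xi_j)|\le C(\eta_k-\eta_j)+C\delta^2u\le C(\eta_k-\eta_j),
\end{gather*}
with constants independent of $\theta$. Now $C\alpha_ku\le\gamma h^3/4+C'(\alpha_ku)^2$. So, by \eqref{Q}, we can fix $\theta$ so small that $\Gamma\ge Q/2+\theta\gamma h^3\delta^2/2$. On the other hand, $\eta_k-\eta_j\le1$ and \eqref{Q} give
$$
|\M(\xi_k)-\M(\xi_j)|\,\Lambda\le C(Q+\delta^2).
$$
Hence \eqref{crit} holds with $C_0$ independent of $n$.

Take $X$ and $B$ from Lemma \ref{lem:real} and put $x_1:=X(\xi_0)$. By \eqref{ppa} and induction, $x_k=X(\xi_k^-)$ and $y_k=X(\xi_k)$ for $k\le n$. Part (iii) of that lemma, applied to the first two coordinates, gives
$$
\|x_k-y_k\|\ge c\max\{\omega_k,|t_k|\}\ge c\,(\alpha_n+\delta),\qquad1\le k\le n.\qedhere
$$
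\end{proof}

\begin{rem}
For $\beta=1$, the worst case in these $L_p$ spaces has order $n^{-1/2}$, however large $a_0$ is. This is the order in \eqref{old}, obtained without anchoring. The exponent $\min\{\beta,1-\beta/2\}$ is largest at $\beta=2/3$, where it equals $2/3$. Thus every sequence \eqref{power} is slower than \eqref{stair} by a power of $n$.
\end{rem}

\section{Conclusion}
We have determined how far anchoring can improve the best-iterate rate of Tseng's algorithm with a constant step-size in infinite-dimensional $L_p$ spaces, $1<p<2$. Piecewise constant weights improve the worst case from $n^{-1/2}$ to $\log n/n$, and no rule for choosing the weights removes the logarithm. Power weights reach only $n^{-2/3}$. The following questions are not answered here.
\begin{itemize}
\item Does Theorem \ref{thm:lower} remain true if the step-size may vary in a compact subinterval of $(0,\infty)$?
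\item Our operators depend on the horizon $n$. Is there one operator on which no choice of weights gives the best-iterate rate $O(1/n)$ as $n\to\infty$?
\item In a finite-dimensional $L_p$ space of large dimension, Theorem \ref{thm:lower} gives the lower bound $c\log(\dim E)/n$ for $n\ge\dim E$. What is the optimal rate there?
\end{itemize}

\end{document}
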